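# The Exact Price of Social-Influence Privacy in Distributed Nash Equilibrium Seeking for Gaussian Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a distributed algorithm can compute a Nash equilibrium while hiding the influence network from an eavesdropper who reads every message. The games are linear quadratic, with $n$ players, actions in a bounded interval, and independent Gaussian influences of variance $\beta^2/n$. The error is the mean-square best-response residual of an output in $\mathbb R^n$. Under $\epsilon$-differential privacy with adjacency $\mu\le1$, we prove that the least expected error converges to one explicit constant $\mathcal E^*$ throughout the range $n^{-1/2}\ll\mu/\epsilon\ll1$. The converse holds for arbitrary messages, unlimited computation and any finite number of rounds. An algorithm whose number of broadcast rounds does not grow with $n$ comes arbitrarily close to $\mathcal E^*$. The constant vanishes exactly when a mean-field stability index is at most one. Beyond this threshold, any distributed algorithm that improves on $\mathcal E^*$ by a fixed amount lets the eavesdropper estimate the players' influence vectors, up to sign, with constant average correlation. In the same privacy range, vanishing error is possible for every $\beta$ if a trusted center is available or if only the marginal payoffs are private.**

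***Index Terms*—Differential privacy, distributed computation, linear quadratic network game, fundamental limit, phase transition.**

## I. Introduction

Network games describe markets and infrastructures in which the payoff of each agent depends on the decisions of her peers. Their basic model is the linear quadratic game [2], specified by a vector of marginal payoffs and a matrix of social influences. Both are sensitive, and both shape the messages that players exchange while searching for an equilibrium.

Wang, Ding, Leng, Ren and Shi [1] posed the problem of computing the equilibrium with differential privacy against an eavesdropper on all communication links. They treated two requirements: protecting the marginal payoffs, and protecting the influence matrix as well. Their error bounds for the second requirement are much weaker than for the first. Since these are upper bounds for particular algorithms, they leave a basic question open. Is there an obstruction to hiding the network that no distributed algorithm can avoid, and how large is it?

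We answer this question for large Gaussian networks with bounded actions. The obstruction appears at a sharp threshold, and we compute its size exactly.

### A. Related Work

Private equilibrium seeking has been studied by perturbing messages [1], [3] and by perturbing payoffs [1], [4]. The accuracy guarantees require monotonicity or an equilibrium given by a linear equation. Lower bounds are known for correlated equilibria of large games [5] and for polymatrix games with a fully informed eavesdropper [6]. They use worst-case games in which an accurate equilibrium itself reveals private data. In our setting an accurate equilibrium can be published privately, and the obstruction lies in finding it by public discussion.

For local edge privacy with unlimited interaction, the optimal order of the error in subgraph counting was obtained in [7]. Worst-case communication lower bounds are known for approximate equilibria [8], [9] and for linear equations [10]. Solvers limited to products with the coefficient matrix, without its transpose, are treated in [11]. None of these results gives the optimal equilibrium error or its threshold.

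Our threshold is the mean-field criterion for the onset of chaos in random neural and ecological networks [12], [13]. Our algorithm adapts incremental message passing from spin glasses [14]–[17], and our formula has the shape of the algorithmic threshold for spherical spin glasses. Huang and Sellke [18] proved a matching converse there for Lipschitz algorithms, by comparing correlated runs. We also compare correlated runs, but a private protocol need not be Lipschitz or use matrix–vector products. The main new ingredient, Lemma 4, makes such a comparison possible for every protocol that hides the network. Other borrowed tools are credited where they appear.

### B. Contributions

*System and Problem Definition:* We use the payoffs and the privacy notion of [1], cap the actions, and draw the influences independently from a Gaussian law. We ask for the least expected best-response residual over all private distributed algorithms as $n\to\infty$.

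*Algorithm:* We give an algorithm in which each player broadcasts a number of noisy scalars that is independent of $n$. It is private for every game. On Gaussian networks its error comes arbitrarily close to an explicit constant $\mathcal E^*$ when $\mu/\epsilon$ is a small constant.

*Privacy vs Accuracy:* Our main result is that no distributed algorithm asymptotically improves on $\mathcal E^*$ without partially exposing the network. The optimal trade-off curve is therefore flat over $n^{-1/2}\ll\mu/\epsilon\ll1$, for $\mu\le1$. The same lower bound holds for algorithms that exchange $o(n^2)$ bits. We also characterize when $\mathcal E^*=0$.

### C. Paper Outline

Section II formulates the problem. Section III presents the algorithm and the threshold, and Section IV the converse and the resulting trade-off. Section V contains the proofs, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $\mathbf x,\mathbf y\in\mathbb R^n$, let $\langle\mathbf x,\mathbf y\rangle_n=\mathbf x^\top\mathbf y/n$ and $|\mathbf x|_n^2=\langle\mathbf x,\mathbf x\rangle_n$. Scalar functions act on vectors entrywise. Mutual information in nats is $I(\cdot\,;\cdot)$, the imaginary unit is $\iota$, and $\xi$ is an independent standard Gaussian variable. Constants $C$ do not depend on $n$ or on the horizon.

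## II. Problem Formulation

### A. Quadratic Network Games

Player $i\in\{1,\dots,n\}$ chooses $a_i\in[0,\ell]$ and receives
$$u_i=b_ia_i-\tfrac12a_i^2+\sum_{j\ne i}g_{ij}a_ia_j .$$
Let $\mathbf G=[g_{ij}]$, with $g_{ii}=0$ and rows $\mathbf G_i^\top$, and let $\phi(x)=\min\{\max\{x,0\},\ell\}$. The Nash equilibria are the solutions of $\mathbf a=\phi(\mathbf b+\mathbf G\mathbf a)$, and one exists by Brouwer's theorem. The error of an estimate $\mathbf a\in\mathbb R^n$ is
$$R(\mathbf a)=|\mathbf a-\phi(\mathbf b+\mathbf G\mathbf a)|_n^2. \tag{1}$$

**Assumption 1.** *The $b_i$ are independent copies of a random variable $b\in[0,\ell_b]$ with $\mathbb Eb>0$. For $i\ne j$, $g_{ij}=\beta w_{ij}$, where $\mathbf W=[w_{ij}]$ has independent $\mathcal N(0,1/n)$ entries and is independent of $\mathbf b$. The parameters $\beta,\ell>0$ and the law of $b$ are public and do not depend on $n$.*

All accuracy statements are made under Assumption 1. We write $\mathbf w_i^\top$ for the $i$-th row of $\mathbf W$.

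### B. Distributed Computing with Differential Privacy

Player $i$ holds $(b_i,\mathbf G_i)$ and an independent private random seed. A *distributed algorithm* starts from an independent public seed $Y_0$. At each time $t=1,\dots,T$, a player $i_t$, determined by $Y_0,\dots,Y_{t-1}$, sends a message $Y_t$. This is any measurable function of her data, her seed and $Y_0,\dots,Y_{t-1}$, with values in a standard Borel space. The output $\mathbf a$ is a function of the transcript $Y=(Y_0,\dots,Y_T)$. The horizon $T$ is finite but may depend on $n$ in any way.

This includes algorithms over any communication graph. Conversely, such an algorithm can be run over any connected graph by relaying messages.

Following [1], data sets $\mathcal D=(\mathbf b,\mathbf G)$ and $\mathcal D'$ are *$\mu$-adjacent* if their entrywise $\ell_1$ distance is at most $\mu$.

**Definition 1.** *An algorithm is $(\epsilon,\delta)$-private under adjacency $\mu$ if $\mathbb P_{\mathcal D}(Y\in O)\le e^\epsilon\,\mathbb P_{\mathcal D'}(Y\in O)+\delta$ for all measurable $O$ and all $\mu$-adjacent $\mathcal D,\mathcal D'$. It is $\epsilon$-private if $\delta=0$.*

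We call $\sigma=\mu/\epsilon$ the privacy level. Our object of study is
$$\mathcal E_n(\mu,\epsilon)=\inf\big\{\mathbb E R(\mathbf a):\ \text{the algorithm is distributed and $\epsilon$-private under adjacency }\mu\big\}.$$

### C. Model Rationale

We depart from [1] by capping the actions, which ensures that an equilibrium exists at every coupling strength. The scaling in Assumption 1 keeps the total influence on a player of order one.

Equilibria need not be unique, so we measure the residual (1). It is related to the other usual criteria as follows. For any equilibrium $\mathbf a^*$,
$$R(\mathbf a)\le(1+\|\mathbf G\|)^2|\mathbf a-\mathbf a^*|_n^2 .$$
For $\mathbf a\in[0,\ell]^n$, the average gain from a best unilateral deviation lies between $R/2$ and $R/2+|\mathbf b+\mathbf G\mathbf a|_n\sqrt R$. Moreover, $R(\phi(\mathbf a))\le(1+\|\mathbf G\|)^2R(\mathbf a)$. Thus vanishing residual is achievable exactly when vanishing average deviation gain is. The exact value we compute is specific to (1).

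## III. Achievable Accuracy

### A. The Algorithm

For $q>0$ and $|r|\le q$, let $Z,Z'$ be centered jointly Gaussian variables with variances $q$ and covariance $r$, independent of $b$. Define
$$\Psi_q(r)=\mathbb E\big[\phi(b+\beta Z)\,\phi(b+\beta Z')\big].$$
By Mehler's formula, $\Psi_q$ is a power series with nonnegative coefficients. On $[0,q]$ it is positive and strictly convex, and
$$\Psi_q'(r)=\beta^2\,\mathbb E[\phi'(b+\beta Z)\phi'(b+\beta Z')]\in(0,\beta^2].$$

Let $r_q$ be the unique minimizer of $\Psi_q(r)/r$ on $(0,q]$. Set $\widehat\Psi_q(r)=r\Psi_q(r_q)/r_q$ on $[0,r_q]$ and $\widehat\Psi_q=\Psi_q$ on $[r_q,q]$. This function is convex, continuously differentiable and at most $\Psi_q$. Define
$$\mathcal E^*=\inf_{q>0}e(q),\qquad e(q)=\int_0^q\Big(1-\sqrt{\widehat\Psi_q'(r)}\Big)^2dr. \tag{2}$$
Expanding the square gives
$$e(q)=q+\Psi_q(q)-2\Gamma(q),\qquad \Gamma(q)=\sqrt{r_q\Psi_q(r_q)}+\int_{r_q}^q\sqrt{\Psi_q'(r)}\,dr. \tag{3}$$

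Given a partition $0=\theta_0<\dots<\theta_K=q$, put
$$m_k(x)=\mathbb E\,\phi\big(x+\beta\sqrt{q-\theta_k}\,\xi\big),\qquad \psi_k=\Psi_q(\theta_k),\qquad c_k=\sqrt{\frac{\theta_{k+1}-\theta_k}{\psi_k-\psi_{k-1}}},$$
with $m_{-1}\equiv0$ and $\psi_{-1}=0$.

---

**Algorithm 1** Private Incremental Best Response

**Input:** The partition, and independent Laplace noises $\zeta_i(k)$ of scale $s=\sigma(1+\ell\sum_{k<K}c_k)$.

**Initialize:** Player $i$ broadcasts $x_i(0)=b_i+\zeta_i(0)$.

**For** $k=0,\dots,K-1$:

1. All players compute $\mathbf d(k)=c_k\big[m_k(\mathbf x(k))-m_{k-1}(\mathbf x(k-1))\big]$.
2. Player $i$ broadcasts $x_i(k+1)=x_i(k)+\mathbf G_i^\top\mathbf d(k)+\zeta_i(k+1)$.

**Output:** $\mathbf a=\sum_{k<K}\mathbf d(k)$, at every player.

---

The quantity $m_k(x_i(k))$ forecasts the final best response of player $i$. The output is built from rescaled revisions of these forecasts.

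### B. Main Results

**Theorem 1.** *Algorithm 1 is $\epsilon$-private under adjacency $\mu$. Under Assumption 1, for every $\eta>0$ there are a partition, $\sigma_0>0$ and $n_0$ such that $\mathbb ER(\mathbf a)\le\mathcal E^*+\eta$ whenever $\sigma\le\sigma_0$ and $n\ge n_0$.*

**Theorem 2.** *Under Assumption 1, the equation $q=\mathbb E\,\phi(b+\beta\sqrt q\,\xi)^2$ has a unique positive solution $q_*$. Let*
$$\chi=\beta^2\,\mathbb P\big(0<b+\beta\sqrt{q_*}\,\xi<\ell\big).$$
*Then $\mathcal E^*=0$ if and only if $\chi\le1$. In particular:*

*(i) $\mathcal E^*=0$ for $\beta\le1$, and $\mathcal E^*>0$ for all sufficiently large $\beta$.*

*(ii) For fixed $\beta$ and all sufficiently large $\ell$, $\mathcal E^*=0$ if $\beta<\sqrt2$, and $\mathcal E^*>0$ if $\beta>\sqrt2$.*

### C. Numerical Example

Take $b\equiv\ell=1$ and put $x=1/(\beta\sqrt{q_*})$, which decreases with $\beta$. Let $\Phi$ be the standard normal distribution function. By (6) below, $\chi\le1$ is equivalent to $x\Phi(x)+\Phi'(x)\ge2\Phi'(0)$. Equality holds at $x\approx0.640$, so the threshold is
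$$\beta=(\Phi(x)-\tfrac12)^{-1/2}\approx2.05 .$$
For comparison, large games of this kind stop being monotone at $\beta=1/\sqrt2$.

## IV. The Limit of Social-Influence Privacy

### A. Higher Accuracy Exposes the Network

Define the *leakage* of an algorithm by
$$\mathcal L=\frac1n\sum_{i=1}^n\sup_{\mathbf v}\mathbb E\big(\mathbf v(Y)^\top\mathbf w_i\big)^2=\frac1n\sum_{i=1}^n\mathbb E\,\big\|\mathbb E[\mathbf w_i\mathbf w_i^\top\mid Y]\big\|,$$
where $\mathbf v$ ranges over estimators with values in the unit sphere. It measures how well the eavesdropper can guess the direction of a player's influence vector. Silence gives $\mathcal L=1/n$, and full disclosure gives $\mathcal L\to1$.

**Theorem 3.** *Under Assumption 1, every sequence of distributed algorithms with $\mathcal L\to0$ satisfies*
$$\liminf_{n\to\infty}\mathbb ER(\mathbf a)\ge\mathcal E^* .$$
*Equivalently, for every $\eta>0$ there is $c>0$, independent of $n$ and $T$, such that $\mathbb ER(\mathbf a)\le\mathcal E^*-\eta$ implies $\mathcal L\ge c$.*

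**Lemma 1.** *Under Assumption 1, $\mathcal L\to0$ for distributed algorithms in each of the following cases:*

*(i) they are $\epsilon$-private under adjacency $\mu\le1$, and $\sigma\sqrt n\to\infty$;*

*(ii) they are $(\epsilon,\delta)$-private under adjacency $n^{-1/2}$, and $\epsilon,\delta\to0$;*

*(iii) $I(\mathbf W;Y)=o(n^2)$, as happens when $o(n^2)$ bits are sent.*

**Remark 1.** In cases (i) and (iii), the error bound also holds when each player computes only her own action and keeps it secret. Indeed, (i) implies (iii) by the proof of Lemma 1, and we may assume $\mathbb E|\mathbf a|_n^2=O(1)$. Announcing the actions rounded to a fine fixed mesh then adds only $O(n)$ to $I(\mathbf W;Y)$ and changes the error arbitrarily little.

### B. The Exact Trade-off

**Theorem 4.** *Let Assumption 1 hold, and let $\mu\le1$ and $\sigma=\mu/\epsilon\to0$ as $n\to\infty$.*

*(i) If $\sigma\sqrt n\to\infty$, then $\mathcal E_n(\mu,\epsilon)\to\mathcal E^*$.*

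*(ii) If $\sigma\sqrt n\to0$, then $\mathcal E_n(\mu,\epsilon)\to0$.*

*(iii) If only $\mathbf b$ must be $\epsilon$-private, a distributed algorithm achieves $\mathbb ER\to0$.*

*(iv) A trusted center holding $(\mathbf b,\mathbf G)$ can publish an $\epsilon$-private output with $\mathbb ER\to0$.*

Parts (ii)–(iv) make no claim of computational efficiency. They show that, when $\chi>1$, the error $\mathcal E^*$ is caused by hiding the network during a public computation.

**Remark 2.** Theorem 5 of [1] asserts horizon-independent privacy for Algorithm 3 of that paper. We do not use it, because its projection set depends on the private row, so the post-processing argument does not apply. By (33) of [1], the projected matrix $\mathbf K_{\boldsymbol\eta_i}$ is a positive multiple of $\mathbf h_i\mathbf h_i^\top$, where $\mathbf h_i=\mathbf e_i-\mathbf G_i$. The first three rounds reveal $\mathbf K_{\boldsymbol\eta_i}(\mathbf y_i(1)-\mathbf y_i(0))$. This is almost surely a nonzero multiple of $\mathbf h_i$, and hence determines $\mathbf G_i$.

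## V. Proofs of Statements

All moments of $\|\mathbf W\|$ are bounded in $n$, and all moments of $\max_i|w_{ii}|$ tend to zero. We use two standard information inequalities. The Donsker–Varadhan inequality states that
$$\mathbb E\,e^{U(X,s)}\le1\ \text{ for all }s\quad\Longrightarrow\quad \mathbb E\,U(X,S)\le I(X;S). \tag{4}$$
If $\boldsymbol\Xi$ is an independent standard Gaussian array, then
$$I(\mathbf A;\mathbf A+\lambda\boldsymbol\Xi)\le\mathbb E\|\mathbf A\|_F^2/(2\lambda^2). \tag{5}$$

### A. Proof of Theorem 1

*Privacy.* The transcript determines each $\mathbf d(k)$, and $\|\mathbf d(k)\|_\infty\le c_k\ell$. For adjacent data, the log-ratio of the transcript densities is therefore at most
$$\frac1s\Big(\|\mathbf b-\mathbf b'\|_1+\sum_k\|(\mathbf G-\mathbf G')\mathbf d(k)\|_1\Big)\le\epsilon .$$

*Removing the noise.* Fix the partition. Let bars denote the same recursion without noise and with $\beta\mathbf W$ in place of $\mathbf G$. The $m_k$ are bounded and 1-Lipschitz, so induction gives
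$$|\mathbf x(k)-\bar{\mathbf x}(k)|_n\le C(1+\|\mathbf W\|)^K\Big(\max_i|w_{ii}|+\sum_j|\boldsymbol\zeta(j)|_n\Big).$$
Since $\bar{\mathbf x}(K)=\mathbf b+\beta\mathbf W\bar{\mathbf a}$, it follows that
$$\mathbb ER(\mathbf a)\le\mathbb E|\bar{\mathbf a}-\phi(\bar{\mathbf x}(K))|_n^2+C\sigma+o(1).$$

*The limit process.* Let $B$ be a Brownian motion independent of $b$. Put $X_k=b+\beta B_{\theta_k}$ and $U_k=c_k[m_k(X_k)-m_{k-1}(X_{k-1})]$. The sequence $m_k(X_k)$ is a martingale with second moments $\psi_k$. Hence the $U_k$ are orthogonal, with $\mathbb EU_k^2=\theta_{k+1}-\theta_k$.

We show by Gaussian conditioning [19] that the empirical law of $(\bar x_i(0),\dots,\bar x_i(k))$ converges weakly, in probability, to the law of $(X_0,\dots,X_k)$. This is clear for $k=0$. Suppose it holds for $k$, and let $\mathbf d^\perp$ be the part of $\bar{\mathbf d}(k)$ orthogonal to the earlier increments. By the induction hypothesis,
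$$|\mathbf d^\perp-\bar{\mathbf d}(k)|_n\to0,\qquad |\mathbf d^\perp|_n^2\to\theta_{k+1}-\theta_k$$
in probability. Given the past, the entries of $\mathbf W\mathbf d^\perp$ are independent $\mathcal N(0,|\mathbf d^\perp|_n^2)$. The law of large numbers completes the induction.

By bounded convergence, the noiseless error tends to
$$\mathbb E\Big(\sum_kU_k-\phi(X_K)\Big)^2=q+\Psi_q(q)-2\sum_{k<K}\sqrt{(\theta_{k+1}-\theta_k)(\psi_k-\psi_{k-1})}.$$

*Choice of the partition.* Let $c=r_q/\Psi_q(r_q)$, and take $\theta_{k+1}=c\,\psi_k$ for $k\le J$. Since $r<c\Psi_q(r)<r_q$ on $[0,r_q)$, these points increase to $r_q$ as $J\to\infty$. The corresponding terms sum to $\sqrt c\,\psi_J$, which tends to $\sqrt{r_q\Psi_q(r_q)}$.

Divide $[\theta_{J+1},q]$ into equal steps. As the steps shrink, the remaining terms converge to $\int_{\theta_{J+1}}^q\sqrt{\Psi_q'}$. The whole sum can thus be made arbitrarily close to $\Gamma(q)$. Choosing $q$ nearly optimal in (2) finishes the proof. ∎

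### B. Proof of Theorem 2

The function
$$\Psi_q(q)/q=\mathbb E\min\{(b/\sqrt q+\beta\xi)_+,\ \ell/\sqrt q\}^2$$
decreases strictly and continuously from $\infty$ to $0$. This gives $q_*$, and $\chi=\Psi_{q_*}'(q_*)$.

If $\chi\le1$, the increasing function $r\Psi_{q_*}'(r)-\Psi_{q_*}(r)$ is nonpositive on $[0,q_*]$. Then $r_{q_*}=q_*$ and $e(q_*)=0$.

Conversely, suppose $e(q_j)\to0$. The triangle inequality in $L^2(0,r)$ gives
$$\Big|\sqrt r-\sqrt{\widehat\Psi_q(r)}\Big|\le\sqrt{e(q)},\qquad 0\le r\le q .$$
Taking $r=q=q_j$ shows that $q_j\to q_*$, because $\Psi_q(q)$ is bounded and tends to $\mathbb E\phi(b)^2>0$ as $q\to0$. Since $\widehat\Psi_q\le\Psi_q$, we obtain $\Psi_{q_*}(r)\ge r$ on $[0,q_*]$, with equality at $q_*$. Hence $\chi\le1$.

For (i), clearly $\chi\le\beta^2$. Also $\frac12\mathbb E\phi(b)^2\le q_*\le\ell^2$, so $\chi$ grows linearly as $\beta\to\infty$.

For (ii), let $h=b+\beta\sqrt{q_*}\,\xi$. Gaussian integration by parts gives $q_*\chi=\mathbb E[(h-b)\phi(h)]$. Subtracting $q_*=\mathbb E\phi(h)^2$,
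$$q_*(\chi-1)=\ell\,\mathbb E(h-\ell)_+-\mathbb E[b\,\phi(h)]. \tag{6}$$
If $\beta<\sqrt2$, the bound $\sqrt{q_*}\le\ell_b+\beta\sqrt{q_*/2}$ keeps $q_*$ bounded as $\ell\to\infty$. The first term in (6) then vanishes, while $\mathbb E[b\phi(h)]\ge\frac12\mathbb E[b\phi(b)]$ stays away from zero.

If $\beta>\sqrt2$, the bound $\mathbb E\min\{\beta\xi_+,\ell/\sqrt{q_*}\}^2\le1$ keeps $\ell/\sqrt{q_*}$ bounded. The first term is then at least a positive constant times $\ell^2$, while $\mathbb E[b\phi(h)]\le\ell_b\ell$. ∎

### C. Proof of Theorem 3

The difficulty is that the output depends on the entire conversation. We give an imaginary observer a very noisy copy of the output in advance. This hint carries only $o(n)$ nats, yet it lets the observer track what the messages reveal about $\mathbf W\mathbf a$. We then show that the best responses cannot become predictable to the observer faster than $\Psi_q$ allows.

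#### 1) Posteriors

Let $\mathcal F_t$ be generated by $Y_0,\dots,Y_t$, and let $\pi_{i,t}$ be the conditional law of $(b_i,\mathbf w_i)$ given $\mathcal F_t$. By induction on $t$, the triples consisting of $b_i$, $\mathbf w_i$ and the seed of player $i$ are conditionally independent given $\mathcal F_t$. Consequently
$$\pi_{i,t}=\pi_{i,t-1}\qquad\text{for }i\ne i_t. \tag{7}$$
Define the nonnegative submartingales
$$\kappa_{i,t}=\Big\|\int\mathbf w\mathbf w^\top d\pi_{i,t}\Big\|_F+\int\big|\|\mathbf w\|^2-1\big|\,d\pi_{i,t}.$$
Positive semidefinite matrices satisfy $\|\boldsymbol\Sigma\|_F^2\le\|\boldsymbol\Sigma\|\operatorname{tr}\boldsymbol\Sigma$. By Cauchy–Schwarz,
$$\bar\kappa:=\frac1n\sum_i\mathbb E\kappa_{i,T}\le\sqrt{\mathcal L}+\sqrt{2/n}\to0 .$$

When a quantity is defined for a deterministic argument, a random argument is always substituted *after* the integrals and conditional expectations in its definition have been taken.

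The next lemma combines the supermartingale of Bercu and Touati [20] with the use of mutual information to bound selection bias [21].

**Lemma 2.** *For each value $s$ of a random element $S$, let $D_t(s)$ be uniformly bounded, jointly measurable $(\mathcal F_t)$-martingale differences. Put $V(s)=\sum_t\big(D_t(s)^2+\mathbb E[D_t(s)^2\mid\mathcal F_{t-1}]\big)$. If $I(Y;S)<\infty$, then*
$$\mathbb E\sum_tD_t(S)\le\sqrt{2I(Y;S)\,\mathbb EV(S)} .$$

*Proof.* The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives $\mathbb E\exp\{\gamma\sum_tD_t(s)-\gamma^2V(s)/2\}\le1$ for each $s$ and $\gamma>0$. Apply (4) and optimize over $\gamma$. □

#### 2) Tracking the output from a hint

Fix $m\in\{1,2\}$ and a real trigonometric polynomial $F(b,\mathbf h)$, that is, a finite linear combination of functions $e^{\iota(\omega b+\boldsymbol\nu^\top\mathbf h)}$ with $\mathbf h\in\mathbb R^m$. Let $F^\lambda$ be obtained by multiplying each term by $e^{\lambda^2\|\boldsymbol\nu\|^2/2}$. For $\mathbf A\in\mathbb R^{n\times m}$, define vectors $\mathbf f_t(\mathbf A)$ and $\hat{\mathbf f}_t(\mathbf A)$ by
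$$f_{i,t}(\mathbf A)=\int F(b,\mathbf A^\top\mathbf w)\,d\pi_{i,t},\qquad \hat f_{i,t}(\mathbf A)=\int F^\lambda(b,\mathbf A^\top\mathbf w)\,d\pi_{i,t}.$$
Let $\boldsymbol\Xi$ be an $n\times m$ standard Gaussian matrix independent of $Y$.

**Lemma 3.** *There is $M=M(F,\lambda)\ge1$ such that $|\hat f_{i,t}|\le M$ and, for all $\mathbf A,i,t$,*
$$\mathbb E_{\boldsymbol\Xi}\big(\hat f_{i,t}(\mathbf A+\lambda\boldsymbol\Xi)-f_{i,t}(\mathbf A)\big)^2\le M\kappa_{i,t}.$$

*Proof.* By Minkowski's inequality it suffices to treat one exponential. Put $\alpha=\lambda^2\|\boldsymbol\nu\|^2$. The difference is the $\pi_{i,t}$-integral of
$$J(\mathbf w)=e^{\alpha/2+\iota\lambda\boldsymbol\nu^\top\boldsymbol\Xi^\top\mathbf w}-1$$
times a unimodular function that does not involve $\boldsymbol\Xi$. We have
$$\mathbb E_{\boldsymbol\Xi}J(\mathbf w)\overline{J(\mathbf w')}=e^{\alpha-\alpha\|\mathbf w-\mathbf w'\|^2/2}-e^{\alpha(1-\|\mathbf w\|^2)/2}-e^{\alpha(1-\|\mathbf w'\|^2)/2}+1 .$$
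Its modulus is at most
$$\alpha e^\alpha\Big(|\mathbf w^\top\mathbf w'|+\big|\|\mathbf w\|^2-1\big|+\big|\|\mathbf w'\|^2-1\big|\Big).$$
Integrate against $\pi_{i,t}\otimes\pi_{i,t}$, under which $(\mathbf w^\top\mathbf w')^2$ has mean $\|\int\mathbf w\mathbf w^\top d\pi_{i,t}\|_F^2$. □

From now on, let $\lambda\to\infty$ so slowly with $n$ that $M^3\bar\kappa\to0$. Let $\mathcal A$ be a deterministic set of at most $e^{Cn}$ matrices, each with $\|\mathbf A\|_F^2\le Cn$.

**Lemma 4.** *Let $\mathbf A\in\mathcal A$ be a function of $Y$, and let $\mathbf H=\mathbf A+\lambda\boldsymbol\Xi$. Let $S$ be a random element that includes $\mathbf H$ and satisfies $I(Y;S)=o(n)$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and $S$, and let $\tau\le T$ be an $(\mathcal H_t)$-stopping time. Then the expected $\ell_1$ distance between any two of*
$$\mathbb E[\mathbf f_T(\mathbf A)\mid\mathcal H_\tau],\qquad\hat{\mathbf f}_\tau(\mathbf H),\qquad\mathbf f_\tau(\mathbf A)$$
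*is $o(n)$.*

*Proof.* By scaling, assume $|F|\le1$. Let $\rho_i$ be the first time at which $M\kappa_{i,t}>1$, or $\infty$ if there is none. For large $n$ we have $\rho_i\ge1$, because $\kappa_{i,0}\le\bar\kappa$. Doob's inequality gives
$$\sum_i\mathbb P(\rho_i\le T)\le Mn\bar\kappa. \tag{8}$$
Put $N_{i,t}=\hat f_{i,t\wedge\rho_i}$ and $D_t=N_{i_t,t}-N_{i_t,t-1}$. For each deterministic argument, the $D_t$ are martingale differences. By (7), no other entry of $\mathbf N_t$ changes at time $t$. Let $V$ be as in Lemma 2.

*Step 1: $v:=\mathbb EV(\mathbf H)=O(n)$.* For deterministic $\mathbf A$, regard $N_{i,t}(\mathbf A+\lambda\boldsymbol\Xi)$ and $D_t(\mathbf A+\lambda\boldsymbol\Xi)$ as elements of the $L^2$ space of $\boldsymbol\Xi$, with inner product $\langle\cdot,\cdot\rangle_*$. Set
$$Q(\mathbf A)=\sum_t\|D_t\|_*^2,\qquad P(\mathbf A)=\sum_t\mathbb E\big[\|D_t\|_*^2\mid\mathcal F_{t-1}\big].$$
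Since $\boldsymbol\Xi$ is independent of $Y$, the random $\mathbf A$ satisfies $v=\mathbb EQ(\mathbf A)+\mathbb EP(\mathbf A)$.

By Lemma 3, $\|N_{i,t}\|_*\le2$ for $t<\rho_i$. In the identity
$$Q=\sum_i\big(\|N_{i,T}\|_*^2-\|N_{i,0}\|_*^2\big)-2\sum_t\langle N_{i_t,t-1},D_t\rangle_*,$$
the inner products are therefore martingale differences of modulus at most $2\|D_t\|_*$. Apply Lemma 2 to their negatives, with $\mathbf A$ as the random element and $I(Y;\mathbf A)\le Cn$. Together with (8), this gives
$$\mathbb EQ(\mathbf A)\le4n+M^3n\bar\kappa+2\sqrt{8Cnv}. \tag{9}$$

Next let $d_t=\min\{\|D_t\|_*^2,16\}$, so that
$$\|D_t\|_*^2\le d_t+4M^2\,\mathbf 1\{t=\rho_{i_t}\}.$$
The indicator does not depend on $\mathbf A$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each deterministic $\mathbf A$ satisfies
$$\mathbb E\exp\Big\{\frac1{32}\sum_t\big(\mathbb E[d_t\mid\mathcal F_{t-1}]-2d_t\big)\Big\}\le1 .$$
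By (4) and (8),
$$\mathbb EP(\mathbf A)\le2\,\mathbb EQ(\mathbf A)+32Cn+4M^3n\bar\kappa. \tag{10}$$
The number $v$ is finite because $T$ is. Inequalities (9) and (10) give $v=O(n+\sqrt{nv})$, so $v=O(n)$, with a constant independent of $\lambda$ and $T$.

*Step 2: the first two vectors.* Let $\varsigma_i$ be the sign of $\mathbb E[N_{i,T}(\mathbf H)\mid\mathcal H_\tau]-N_{i,\tau}(\mathbf H)$. The weight $\varsigma_{i_t}\mathbf 1\{\tau<t\}$ is a function of $(Y_0,\dots,Y_{t-1},S)$ bounded by one. It is thus predictable for each fixed value of $S$. By Lemma 2,
$$\mathbb E\big\|\mathbb E[\mathbf N_T(\mathbf H)\mid\mathcal H_\tau]-\mathbf N_\tau(\mathbf H)\big\|_1=\mathbb E\sum_t\varsigma_{i_t}\mathbf 1\{\tau<t\}D_t(\mathbf H)\le\sqrt{2I(Y;S)\,v}=o(n).$$
Replacing $\mathbf N$ by $\hat{\mathbf f}$ costs $O(M^2n\bar\kappa)$, by (8). Replacing $\hat{\mathbf f}_T(\mathbf H)$ by $\mathbf f_T(\mathbf A)$ costs at most $n\sqrt{M\bar\kappa}$, by Lemma 3. Both are $o(n)$.

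*Step 3: the third vector.* Lemma 3 cannot be applied directly at time $\tau$, which depends on $\boldsymbol\Xi$. Take a second hint $\mathbf H'=\mathbf A+\lambda\boldsymbol\Xi'$, with $\boldsymbol\Xi'$ independent of $(Y,S)$. By (5), $I(Y;S,\mathbf H')=o(n)$, and $\tau$ remains a stopping time when $\mathbf H'$ is added to the filtration.

Apply Step 2 to each hint in this larger filtration. Both estimates are close to the same conditional expectation, so
$$\mathbb E\|\hat{\mathbf f}_\tau(\mathbf H)-\hat{\mathbf f}_\tau(\mathbf H')\|_1=o(n).$$
Lemma 3 does apply to $\boldsymbol\Xi'$ conditionally on $(Y,S)$. With Doob's weak maximal inequality, it gives
$$\mathbb E\|\hat{\mathbf f}_\tau(\mathbf H')-\mathbf f_\tau(\mathbf A)\|_1\le\sum_i\mathbb E\sqrt{M\max_t\kappa_{i,t}}\le2n\sqrt{M\bar\kappa}=o(n).\qquad\square$$

**Lemma 5.** *We have*
$$\mathbb E\max_{t\le T}\max_{\mathbf A\in\mathcal A}\Big|\frac1n\sum_i\big(f_{i,t}(\mathbf A)-f_{i,0}(\mathbf A)\big)\Big|\to0 .$$

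*Proof.* The inner maximum $\Delta_t$ is a bounded submartingale. By Doob's inequality it suffices to show $\mathbb E\Delta_T\to0$. Let $\mathbf A$ attain $\Delta_T$, and let $\varsigma$ be the sign of the corresponding sum. Apply Lemma 4 with $S=(\mathbf H,\varsigma)$ and $\tau=0$, which is allowed by (5). Then
$$\mathbb E\Delta_T\le\tfrac1n\,\mathbb E\big\|\mathbb E[\mathbf f_T(\mathbf A)\mid\mathcal H_0]-\mathbf f_0(\mathbf A)\big\|_1\to0.\qquad\square$$

#### 3) Reduction to a correlation bound

Replacing the output by $\mathbf 0$ when $|\mathbf a|_n>2\ell$ does not increase $R$. On the remaining ball, $R$ is $C(1+\|\mathbf G\|)$-Lipschitz for $|\cdot|_n$. At an arbitrarily small cost in $\mathbb ER$, we may therefore round the output so that:

- $\mathbf a$ lies in a deterministic set $\mathcal S$ of at most $e^{Cn}$ points;
- $q=|\mathbf a|_n^2$ lies in a finite subset of $(0,4\ell^2]$ that does not depend on $n$.

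By Fejér's theorem, for each $\Lambda$ there is a trigonometric polynomial $p$ with $0\le p\le\ell$ and $|p-\phi|\le1/\Lambda$ on $[-\Lambda,\Lambda]$. Take $F(b,h)=p(b+\beta h)$. In the rest of this proof, $o(1)$ denotes a term whose expected modulus vanishes when first $n\to\infty$ and then $\Lambda\to\infty$.

Apply Lemma 5 to the function $F(b,h_1)F(b,h_2)$ and the set $\mathcal S\times\mathcal S$. Uniformly in $t$ and in $\mathbf u,\mathbf u'\in\mathcal S$ with $|\mathbf u|_n^2=|\mathbf u'|_n^2=q$,
$$\frac1n\sum_i\int F(b,\mathbf w^\top\mathbf u)F(b,\mathbf w^\top\mathbf u')\,d\pi_{i,t}=\Psi_q(\langle\mathbf u,\mathbf u'\rangle_n)+o(1). \tag{11}$$

The fraction of entries of $\mathbf b+\beta\mathbf W\mathbf a$ outside $[-\Lambda,\Lambda]$ is at most $C(1+\|\mathbf W\|)^2/\Lambda^2$. Hence $R(\mathbf a)=|\mathbf a-p(\mathbf b+\beta\mathbf W\mathbf a)|_n^2+o(1)$. Conditioning on $Y$ and using (11) with $\mathbf u=\mathbf u'=\mathbf a$,
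$$\mathbb ER(\mathbf a)=\mathbb E\big[q+\Psi_q(q)-2\langle\mathbf a,\mathbf f_T(\mathbf a)\rangle_n\big]+o(1). \tag{12}$$
By (3), it remains to bound $\mathbb E\langle\mathbf a,\mathbf f_T(\mathbf a)\rangle_n$ asymptotically by $\mathbb E\Gamma(q)$.

#### 4) Checkpoints

Fix $K$, and now let $\theta_k=r_q+k(q-r_q)/K$ for $k=0,\dots,K$. Put
$$\mathbf H=\mathbf a+\lambda\boldsymbol\Xi,\qquad S_0=(q,\mathbf H),\qquad \bar{\mathbf f}_t=\phi(\hat{\mathbf f}_t(\mathbf H)).$$
For $k<K$, let $\tau_k$ be the first time at which $|\bar{\mathbf f}_t|_n^2\ge\Psi_q(\theta_k)$, or $T$ if there is none. Let $\tau_K=T$. Once $S_0$ is added to the filtration, these are nondecreasing stopping times.

We enlarge the hint to make the conditional covariance of $\mathbf a$ small, by the pinning argument of stochastic localization (see [22]). Let $S_j=(S_{j-1},n^{-1/2}\mathbf a+\boldsymbol\xi_j)$, with independent standard Gaussian vectors $\boldsymbol\xi_j$. Let $\boldsymbol\Sigma_{j,k}$ be the covariance of $\mathbf a$ given $S_j$ and the transcript up to $\tau_k$. Its trace is at most $4\ell^2n$. The best linear estimator based on the next observation shows that
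$$\mathbb E\operatorname{tr}\boldsymbol\Sigma_{j,k}-\mathbb E\operatorname{tr}\boldsymbol\Sigma_{j+1,k}\ge\mathbb E\operatorname{tr}\big[\boldsymbol\Sigma_{j,k}^2(n\mathbf I+\boldsymbol\Sigma_{j,k})^{-1}\big]\ge\frac{\mathbb E\|\boldsymbol\Sigma_{j,k}\|_F^2}{(1+4\ell^2)n}.$$
Summing over $k$ and $j\le\sqrt n$, we find a deterministic $j\le\sqrt n$ with
$$\sum_k\mathbb E\|\boldsymbol\Sigma_{j,k}\|_F^2=O(n^{3/2}). \tag{13}$$

Take $S=S_j$. By (5), $I(Y;S)=O(1+n/\lambda^2+\sqrt n)=o(n)$. With the corresponding filtration $(\mathcal H_t)$, define the martingales
$$\mathbf x_k=\mathbb E[\mathbf a\mid\mathcal H_{\tau_k}],\qquad\mathbf y_k=\mathbb E[\mathbf f_T(\mathbf a)\mid\mathcal H_{\tau_k}].$$
The vectors $\mathbf y_k$, $\bar{\mathbf f}_{\tau_k}$ and $\mathbf f_{\tau_k}(\mathbf a)$ lie in $[0,\ell]^n$. By Lemma 4, they differ by $o(1)$ in $|\cdot|_n$.

#### 5) Comparing two continuations

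Let $\mathbf a'$ be a conditionally independent copy of $\mathbf a$ given $\mathcal H_{\tau_k}$. It has the same value of $q$. The overlap $\langle\mathbf a,\mathbf a'\rangle_n$ has conditional mean $|\mathbf x_k|_n^2$. Its conditional variance is
$$n^{-2}\big(\|\boldsymbol\Sigma_{j,k}\|_F^2+2\mathbf x_k^\top\boldsymbol\Sigma_{j,k}\mathbf x_k\big),$$
which is $o(1)$ by (13).

The measure $\pi_{i,\tau_k}$ is $\mathcal H_{\tau_k}$-measurable. Jensen's inequality for this measure gives
$$\big(\mathbb E[f_{i,\tau_k}(\mathbf a)\mid\mathcal H_{\tau_k}]\big)^2\le\mathbb E\Big[\int F(b,\mathbf w^\top\mathbf a)F(b,\mathbf w^\top\mathbf a')\,d\pi_{i,\tau_k}\;\Big|\;\mathcal H_{\tau_k}\Big].$$
Average over $i$. The left side becomes $|\mathbf y_k|_n^2+o(1)$. By (11) and the concentration of the overlap,
$$|\mathbf y_k|_n^2\le\Psi_q(|\mathbf x_k|_n^2)+o(1). \tag{14}$$

We deduce that, for every $k$,
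$$|\mathbf y_k|_n^2\le\Psi_q(\theta_k)+o(1),\qquad|\mathbf x_k|_n^2\ge\theta_k-o(1). \tag{15}$$

For the first bound there are three cases.

- If $k=K$, use (14) with $\mathbf x_K=\mathbf a$.
- If $k<K$ and $\tau_k>0$, the threshold had not been reached at time $\tau_k-1$. By (7), one message changes $|\bar{\mathbf f}_t|_n^2$ by at most $\ell^2/n$.
- If $\tau_k=0$, Jensen's inequality gives $|\mathbf f_0(\mathbf a)|_n^2\le\Psi_q(0)+o(1)$.

For the second bound, $\tau_k=T$ gives $|\mathbf x_k|_n^2=q$. If $\tau_k<T$, then $|\mathbf y_k|_n^2\ge\Psi_q(\theta_k)-o(1)$. The claim then follows from (14), because $\Psi_q'\ge\Psi_q'(0)>0$ on $[0,q]$.

#### 6) Summation

Let $\gamma_k=\widehat\Psi_q'(\theta_k)^{1/2}$. These weights are positive, nondecreasing in $k$ and $\mathcal H_0$-measurable. Put $\mathbf x_{-1}=\mathbf y_{-1}=\mathbf 0$ and $\theta_{-1}=0$. By the orthogonality of martingale increments,
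$$\begin{aligned}
2\,\mathbb E\langle\mathbf a,\mathbf f_T(\mathbf a)\rangle_n&=2\sum_{k=0}^K\mathbb E\langle\mathbf x_k-\mathbf x_{k-1},\mathbf y_k-\mathbf y_{k-1}\rangle_n\\
&\le\mathbb E\sum_{k=0}^K\Big[\gamma_k\big(|\mathbf x_k|_n^2-|\mathbf x_{k-1}|_n^2\big)+\gamma_k^{-1}\big(|\mathbf y_k|_n^2-|\mathbf y_{k-1}|_n^2\big)\Big].
\end{aligned}$$
After summation by parts, every $|\mathbf y_k|_n^2$ has a nonnegative coefficient. Every $|\mathbf x_k|_n^2$ with $k<K$ has a nonpositive coefficient, and $|\mathbf x_K|_n^2=\theta_K$ exactly. We may therefore substitute (15). Since $\Psi_q(\theta_k)=\widehat\Psi_q(\theta_k)$ for $k\ge0$, the right side is at most
$$\mathbb E\sum_{k=0}^K\Big[\gamma_k(\theta_k-\theta_{k-1})+\frac{\widehat\Psi_q(\theta_k)-\widehat\Psi_q(\theta_{k-1})}{\gamma_k}\Big]+o(1)\le2\,\mathbb E\sum_{k=0}^K\gamma_k(\theta_k-\theta_{k-1})+o(1),$$
where the last step uses the convexity of $\widehat\Psi_q$.

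As $K\to\infty$, the last sum tends to $\Gamma(q)$ for each of the finitely many values of $q$. By (12), (3) and $e(q)\ge\mathcal E^*$, we conclude that $\liminf\mathbb ER(\mathbf a)\ge\mathcal E^*$.

The argument applies along any subsequence, and $\mathcal L\ge1/n$ always. The second formulation of the theorem follows by contradiction. ∎

### D. Proof of Lemma 1

*Case (iii).* For a unit vector $\mathbf v$, $\mathbb E\exp\{n(\mathbf v^\top\mathbf w_i)^2/4\}=\sqrt2$. By (4),
$$\mathbb E(\mathbf v(Y)^\top\mathbf w_i)^2\le\big(4I(\mathbf w_i;Y)+2\big)/n .$$
The rows are independent both before and after conditioning on $Y$, so $\sum_iI(\mathbf w_i;Y)=I(\mathbf W;Y)$. Hence $\mathcal L\le4I(\mathbf W;Y)/n^2+2/n$.

*Case (i).* Replace $\mathbf G_i$ by an independent copy $\tilde{\mathbf G}_i$. Chaining Definition 1 bounds the log-likelihood ratio of the transcript by $\epsilon\lceil\|\mathbf G_i-\tilde{\mathbf G}_i\|_1/\mu\rceil$. By the convexity of relative entropy and $\epsilon\le1/\sigma$,
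$$I(\mathbf w_i;Y)\le(1+2\beta\sqrt n)/\sigma=o(n).$$
Thus (iii) holds.

*Case (ii).* Let $\mathbf w_i'$ be a fresh sample from $\pi_{i,T}$. Then
$$\mathbb E\big\|\mathbb E[\mathbf w_i\mathbf w_i^\top\mid Y]\big\|_F^2=\sum_{j,k}\mathbb E[w_{ij}w_{ik}w'_{ij}w'_{ik}].$$
The terms with $j=k$ sum to at most $3/n$.

For $j\ne k$, run the algorithm with $w_{ij}$ replaced by an independent copy, and sample $\mathbf w_i'$ from the resulting transcript. The term becomes zero. The joint law of $(\mathbf w_i,\mathbf w_i')$ keeps its Gaussian marginals and moves by at most $(1+2\beta)(\epsilon+\delta)$ in total variation. By Cauchy–Schwarz, the original term is $O(\sqrt{\epsilon+\delta}/n^2)$. The sum therefore vanishes uniformly in $i$, and so does $\mathcal L$. ∎

### E. Proof of Theorem 4

Part (i) follows from Theorem 1, Theorem 3 and Lemma 1(i).

For (ii), the players publish $\mathbf b+\boldsymbol\zeta$ and $\mathbf G+\mathbf Z$, where all private entries receive independent Laplace noise of scale $\sigma$. They output an exact equilibrium of the published game. Then
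$$R\le\ell\sqrt R\le\ell\big(|\boldsymbol\zeta|_n+\ell\|\mathbf Z\|\big).$$
A matrix with independent centered entries whose fourth moments are $O(\sigma^4)$ has expected norm $O(\sigma\sqrt n)$ [23]. Hence $\mathbb ER\to0$.

For (iii), use the same algorithm with $\mathbf Z=\mathbf 0$.

For (iv), use the exponential mechanism [24] on a grid in $[0,\ell]^n$ of mesh $h$. Select $\mathbf a$ with probability proportional to
$$\exp\Big\{-\frac{\|\mathbf a-\phi(\mathbf b+\mathbf G\mathbf a)\|_1}{2\sigma(1+\ell)}\Big\}.$$
The score in the numerator has sensitivity at most $\mu(1+\ell)$, so the output is $\epsilon$-private. Rounding an equilibrium gives a grid point with score at most $nh(1+\|\mathbf G\|)$. The expected score exceeds the minimum by at most $2\sigma(1+\ell)n\log(1+\ell/h)$. Finally, $R$ is at most $\ell/n$ times the score. Taking $h$ of order $\sigma$ gives $\mathbb ER=O(\sigma\log(1/\sigma))$. ∎

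## VI. Conclusions

For large Gaussian quadratic network games with bounded actions, the least best-response residual of a private distributed algorithm converges to the constant (2), whenever $\mu\le1$ and $n^{-1/2}\ll\mu/\epsilon\ll1$. If $\chi\le1$, hiding the network costs nothing asymptotically. If $\chi>1$, no amount of public interaction removes the error, although a trusted center could.

Several questions remain open: the exact error when $\mu/\epsilon$ is of order $1$ or $n^{-1/2}$, the exact optimum for the average deviation gain, and the extension to sparse networks or correlated influences.

## References

[1] L. Wang, K. Ding, Y. Leng, X. Ren, and G. Shi, "Differentially private Nash equilibrium seeking in quadratic network games," *IEEE Trans. Control Netw. Syst.*, DOI: 10.1109/TCNS.2024.3398729.

[2] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, 2006.

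[3] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] Y. Chen and G. Shi, "Differentially private games via payoff perturbation," arXiv:2303.11157.

[5] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *Proc. ITCS*, 2014.

[6] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," arXiv:2503.09538.

[7] X. Chen and P. Peng, "The power of interaction in locally edge-private subgraph counting," arXiv:2611.05038.

[8] Y. Babichenko and A. Rubinstein, "Communication complexity of approximate Nash equilibria," in *Proc. STOC*, 2017.

[9] M. Göös and A. Rubinstein, "Near-optimal communication lower bounds for approximate Nash equilibria," in *Proc. FOCS*, 2018.

[10] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

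[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[12] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, vol. 61, 1988.

[13] G. Bunin, "Ecological communities with Lotka–Volterra dynamics," *Phys. Rev. E*, vol. 95, 2017.

[14] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Commun. Pure Appl. Math.*, vol. 74, 2021.

[15] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," in *Proc. FOCS*, 2019.

[16] M. Sellke, "Optimizing mean field spin glasses with external field," arXiv:2105.03506.

[17] A. Montanari and K. Zhou, "Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?" arXiv:2406.02970.

[18] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses," in *Proc. FOCS*, 2022.

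[19] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[20] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications," *Ann. Appl. Probab.*, vol. 18, 2008.

[21] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NeurIPS*, 2017.

[22] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[23] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[24] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.
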